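# The Sample Complexity of Bilevel Hyperparameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian bilevel optimization trains a convex model for each hyperparameter and scores all these models on one validation set. We ask how much data the two levels need together. For losses that are Lipschitz in mean over a hyperparameter space $(\Lambda,\rho)$, we determine the minimax excess risk up to universal constants, for every space and every sample size $n$. It is a truncated Talagrand functional of the metric $\sqrt\rho$, and it does not depend on the model dimension. For $d$ hyperparameters the rate is $\sqrt{d/n}$, with no logarithm. For metric entropy $u^{-p}$ with $p\ne1$ it is $n^{-1/\max\{2,1+p\}}$, whereas a union bound gives $n^{-1/(2+p)}$. The two levels can be polynomially harder together than apart, even for losses affine in the hyperparameter. The main tool is a chain rule for Rademacher averages that needs no continuity of the trained model in the hyperparameter.

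## 1 Introduction

Fu et al. (2024) analyze Bayesian bilevel optimization (BBO) for the problem $\min_\lambda\min_\theta L(\lambda,\theta)$. The inner level runs stochastic gradient descent (SGD) on a convex loss. The outer level treats the validation loss of the result as a noisy value of $\min_\theta L(\lambda,\theta)$. With order $n$ samples and steps, they bound this noise by $\widetilde O(n^{-1/2})$ in any model dimension.

That bound concerns one fixed $\lambda$, while the algorithm uses the same data for every $\lambda$ and chooses its queries from earlier scores. This raises a question that precedes any choice of acquisition function: **how many samples does the nested problem itself require?**

The standard tools for the two levels do not combine. Convex models can be learned at a dimension-free rate by stability, but uniform convergence over them fails. Hyperparameters are handled by chaining, which needs nearby hyperparameters to have similar losses. Without strong convexity, nearby hyperparameters can have distant optimal models. One is left with a union bound over a grid.

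We show that this union bound is loose, and we find the exact rate. Our contributions are as follows.

1. We bound the validation error uniformly over any finite family of trained models. With $d$ hyperparameters, $J$ models and $m$ validation points, the selection cost $\sqrt{\log J/m}$ is replaced by $\sqrt{d/m}+\log J/m$ (Theorem 1).
2. We characterize the minimax excess risk for every totally bounded hyperparameter space. SGD followed by ordinary validation attains it (Theorem 3).
3. We show that the rate persists, up to at most one logarithm, when $\lambda$ enters only through a known regularizer. In that case tuning a frozen model needs no data at all (Theorem 4).

## 2 Related Work

**Hyperparameter selection.** Bao et al. (2021) give stability bounds for unrolled differentiation and a $\sqrt{\log T/m}$ bound for search over $T$ random candidates. Feng & Simon (2019) and Shen et al. (2026) use Lipschitz dependence of the trained model on the hyperparameters. Nguyen & Nguyen (2026) bound pseudo-dimensions for piecewise polynomial objectives, with dependence on the model dimension. Lawrence et al. (2025) study validation for a single convex loss and obtain a $\log J/m$ term under strong convexity.

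**Stochastic convex optimization.** Shalev-Shwartz et al. (2009) and Feldman (2016) show that dimension-free uniform convergence fails. The noise terms in Theorem 4 adapt their constructions. The closest argument to ours is that of Carmon et al. (2023), who split one convex loss into an affine minorant and a nonnegative remainder. We borrow this decomposition. The new difficulty is to control the minorants over all hyperparameters at once.

**Generic chaining.** We use the functional and the separated trees of Talagrand (2021). Chain rules for Lipschitz compositions appear in Maurer (2014). Our Lemma 7 extends the expectation bound of Krahmer et al. (2014) for $\sup_A\|A\epsilon\|$. Its absorption step follows the idea of van Handel's (2018) contraction principle. The exponent $1/(1+p)$ is familiar from empirical processes indexed by sets (Dudley, 1982).

**Remark.** For the class studied here, the best bound we know how to extract from earlier work is the grid bound displayed in Section 4.2.

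## 3 Preliminaries

Let $L(\lambda,\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\lambda,\theta,z)$, with $\ell$ measurable in $z$. Define
$$f(\lambda)=\min_{\theta\in\Theta}L(\lambda,\theta),\qquad L^*=\inf_{\lambda\in\Lambda}f(\lambda),\qquad \mathcal E(\lambda,\theta)=L(\lambda,\theta)-f(\lambda).$$
The validation loss $L^{val}$ averages $\ell$ over $m$ independent samples. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.1 Inner Level: Convex Training

**Assumption 1.** $\Theta$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^D$, with $D$ arbitrary. The loss satisfies $|\ell|\le1$ and is convex and $1$-Lipschitz in $\theta$.

### 3.2 Outer Level: Geometry of the Hyperparameters

Let $(\Lambda,\rho)$ be a totally bounded metric space of diameter at most $1$.

**Assumption 2.** $\mathbb E_z|\ell(\lambda,\theta,z)-\ell(\lambda',\theta,z)|\le\rho(\lambda,\lambda')$ for all $\lambda,\lambda',\theta$.

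Individual losses may be nonconvex, and even discontinuous, in $\lambda$. This assumption replaces the condition of Fu et al. (2024) that $f$ lie in a reproducing kernel Hilbert space (RKHS). Appendix E shows that their condition alone does not give our rates.

**Definition 1.** For a finite pseudometric space $(U,\tau)$, let
$$\gamma_2(U,\tau)=\inf\max_{u\in U}\sum_{i\ge0}2^{i/2}\operatorname{diam}\mathcal A_i(u).$$
The infimum is over nested partitions with $|\mathcal A_0|=1$ and $|\mathcal A_i|\le2^{2^i}$, and $\mathcal A_i(u)$ is the cell containing $u$. Set
$$\Gamma_n=\frac1{\sqrt n}+\inf_{F\subset\Lambda\text{ finite}}\Big\{\sup_{\lambda\in\Lambda}\rho(\lambda,F)+\frac{\gamma_2(F,\sqrt\rho)}{\sqrt n}\Big\}.$$

**Definition 2.** The minimax excess risk is
$$\mathfrak R_n=\sup_{\Theta,\ell}\ \inf_{(\hat\lambda,\hat\theta)}\ \sup_{\mathcal D}\ \mathbb E\big[L(\hat\lambda,\hat\theta)-L^*\big],$$
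over problems satisfying both assumptions. The learner knows $\Theta$ and $\ell$ and receives $n$ independent samples.

A set is *$u$-separated* if its distinct points are at distance at least $u$. We write $H(u)$ for the logarithm of the largest size of a $u$-separated subset of $\Lambda$.

## 4 Main Results

### 4.1 Inner Level: A Uniform Bound on the Validation Error

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal C\subset\Lambda\times\Theta$ be a set of $J$ pairs, independent of the validation set. With probability at least $1-\delta$, every $(\lambda,\theta)\in\mathcal C$ satisfies*
$$|L^{val}(\lambda,\theta)-L(\lambda,\theta)|\le\tfrac12\mathcal E(\lambda,\theta)+\beta,\qquad \beta=C\Big(\Gamma_m+\frac{\log J}{m}+\sqrt{\frac{\log(2/\delta)}m}\Big).$$

**Proof Sketch of Theorem 1.** On nearly optimal models, the loss is close in mean to an affine function of $\theta$. The remainder has small variance, so a union bound over it costs only $\log J/m$. The affine functions of nearby hyperparameters may have very different slopes. They nevertheless almost agree on nearly optimal models, and Lemma 7 shows that this suffices for chaining.

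**Corollary 2.** *Run BBO on a fixed search set of $J$ hyperparameters, with a family of trained models $(\theta_\lambda)$ that is independent of the validation set. Let $r_t=L(\lambda_t,\theta_{\lambda_t})-L^*$. With probability at least $1-\delta$, for every acquisition rule and every $T$, the round $\hat t\le T$ with the smallest validation loss satisfies*
$$r_{\hat t}\le3\min_{t\le T}r_t+4\beta.$$

*Proof.* Apply Theorem 1 to all pairs $(\lambda,\theta_\lambda)$. Since $\mathcal E\le L-L^*$, every $t\le T$ satisfies
$$\tfrac12r_{\hat t}-\beta\le L^{val}(\lambda_{\hat t},\theta_{\lambda_{\hat t}})-L^*\le\tfrac32r_t+\beta.\qquad\square$$

**Practical insights: Reusing the Validation Set.** With $d$ hyperparameters, the search set may contain $\exp(\sqrt{dm})$ points while $\beta$ remains of order $\sqrt{d/m}$ at fixed confidence. Hoeffding's inequality gives only $(d/m)^{1/4}$ for such a set. The corollary does not cover warm starts chosen from earlier validation scores.

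### 4.2 Outer Level: The Minimax Rate

**Theorem 3.** *For every $(\Lambda,\rho)$ and every $n\ge2$,*
$$c\,\Gamma_n\le\mathfrak R_n\le C\,\Gamma_n.$$
*Algorithm 1 attains the upper bound.*

**Proof Sketch of Theorem 3.** The upper bound follows from Corollary 2. For the lower bound, we place a separated tree in $\Lambda$ and hide a rewarding child at each node. Following the hidden children earns order $\Gamma_n$, while any learner earns only $O(n^{-1/2})$.

**Comparison with previous works.** A pointwise noise bound and a union bound over a grid give $n^{-1/2}+\inf_u\{u+\sqrt{H(u)/n}\}$. The table compares this with Theorem 3. Constants in the last two rows depend on the entropy profile.

| Hyperparameter space | Grid bound | Minimax rate |
|---|---|---|
| Norm ball of diameter $1$ in dimension $d\le n$ | $\sqrt{d\log(en/d)/n}$ | $\sqrt{d/n}$ |
| $H(u)\asymp u^{-p}$, $0<p<1$ | $n^{-1/(2+p)}$ | $n^{-1/2}$ |
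| $H(u)\asymp u^{-p}$, $p>1$ | $n^{-1/(2+p)}$ | $n^{-1/(1+p)}$ |

The tree construction does not use $\theta$. In the worst case under Assumption 2, a convex inner level of any dimension therefore costs only a constant factor and an additive $n^{-1/2}$.

### 4.3 Interaction of the Two Levels

Without an inner level, stronger regularity helps. If each individual loss is Lipschitz in $\lambda$, Dudley's bound gives $n^{-1/2}$ for all $p<2$. Retraining removes this advantage.

Call a problem a *regularizer problem* if it satisfies both assumptions, is $1$-smooth in $\theta$, and has the form $\ell=\ell_0(\theta,z)+\ell_1(\lambda,\theta)$. Let $\mathfrak R_n^{reg}$ be the minimax risk over such problems.

**Theorem 4.**

*(a) For every $(\Lambda,\rho)$ and $n\ge2$, we have $c\,\Gamma_n/\log(en)\le\mathfrak R^{reg}_n\le C\,\Gamma_n$. In each row of the table, both $\mathfrak R_n^{reg}$ and $\Gamma_n$ have the order shown in the last column.*

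*(b) Let $p>1$ and $\Lambda=\{\lambda\in\ell_2:\sum_jj^{2/p}\lambda_j^2\le1/4\}$, with the $\ell_2$ metric. The lower bound $c_p\,n^{-1/(1+p)}$ holds even when $\ell_1$ is bilinear.*

In (b), the best $\lambda$ for a fixed $\theta$ is known without data. For a fixed $\lambda$, the excess risk over $\theta$ can be made $O(n^{-1/2})$. Yet the exponent of the joint rate tends to zero as $p$ grows.

## 5 Conclusion

The data needed for bilevel tuning with convex training is determined by the hyperparameter space in the metric $\sqrt\rho$. Near-optimality of the inner solutions takes the place of strong convexity and of a Lipschitz solution map. Our guarantees are statistical: Algorithm 1 enumerates a grid, and we do not claim that its number of training runs is optimal.

## A Algorithm

**Lemma 5.** *Let $\Gamma=\Gamma_m$. There is a $\Gamma$-separated set $F\subset\Lambda$ with*
$$\sup_\lambda\rho(\lambda,F)\le2\Gamma,\qquad\gamma_2(F,\sqrt\rho)\le\sqrt m\,\Gamma,\qquad\log|F|\le2m\Gamma.$$

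*Proof.* Choose $F'$ for which the expression in braces in Definition 1 is at most $\Gamma$. Let $F$ be a maximal $\Gamma$-separated subset of $F'$. The first two bounds follow.

Let $i$ be the least integer with $2^i>m\Gamma\ge1$. If $|F|>2^{2^i}$, some cell at level $i$ of every admissible sequence contains two points. Then $\gamma_2(F,\sqrt\rho)\ge\sqrt{2^i\Gamma}>\sqrt m\,\Gamma$, a contradiction. Hence $\log|F|\le2^i\le2m\Gamma$. ∎

**Algorithm 1.**

1. Form disjoint training and validation sets of size $m=\lfloor n/2\rfloor$. Take $F$ from Lemma 5.
2. For each $\lambda\in F$, run one pass of projected SGD with step size $m^{-1/2}$. Let $\theta_\lambda$ be the average iterate.
3. Return the pair $(\lambda,\theta_\lambda)$ with the smallest validation loss.

## B Proof of Theorem 1

Write $P$ for expectation in $z$ and $P_m$ for the validation average. Let $\Gamma$ and $F$ be as in Lemma 5. Let $\epsilon\in\{\pm1\}^m$ be uniformly distributed.

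**Lemma 6** (after Carmon et al., 2023). *Let $\theta^*_\lambda$ minimize $L(\lambda,\cdot)$. There is a measurable $g_\lambda$ with $\|g_\lambda(z)\|\le1$ such that*
$$a_\lambda(\theta,z)=\ell(\lambda,\theta_\lambda^*,z)+\langle g_\lambda(z),\theta-\theta^*_\lambda\rangle$$
*satisfies $|a_\lambda|\le3$ and $P|\ell(\lambda,\theta)-a_\lambda(\theta)|\le\mathcal E(\lambda,\theta)$ for all $\theta\in\Theta$.*

*Proof.* Extend the loss to $\mathbb R^D$ by $\min_{\theta'\in\Theta}\{\ell(\lambda,\theta',z)+\|\theta-\theta'\|\}$, which is convex and $1$-Lipschitz. By optimality, $L(\lambda,\cdot)$ has a subgradient $\bar g$ at $\theta^*_\lambda$ with $\langle\bar g,\theta-\theta_\lambda^*\rangle\ge0$ on $\Theta$.

Every subgradient of an expectation of Lipschitz convex functions is the expectation of a measurable selection of their subgradients (Bertsekas, 1973). Let $g_\lambda$ be such a selection for $\bar g$. Then $\ell-a_\lambda\ge0$, and its mean is $\mathcal E(\lambda,\theta)-\langle\bar g,\theta-\theta_\lambda^*\rangle$. ∎

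For $(\lambda,\theta)\in\mathcal C$, pick $\bar\lambda\in F$ within distance $2\Gamma$ of $\lambda$, and decompose
$$(P_m-P)\ell(\lambda,\theta)=\underbrace{(P_m-P)a_{\bar\lambda}(\theta)}_{\text{Term 1}}+\underbrace{(P_m-P)\big(\ell(\lambda,\theta)-a_{\bar\lambda}(\theta)\big)}_{\text{Term 2}}.$$

### A Chain Rule

**Lemma 7.** *Let $(U,\tau)$ be a finite pseudometric space. For each $u\in U$, let $x_u\in\mathbb R^m$, $\theta_u\in\mathbb R^D$ and $G_u\in\mathbb R^{m\times D}$ satisfy $\|\theta_u\|\le1$ and $\|G_u\|_{\rm Frob}\le1$. Suppose that*
$$\|x_v-x_u-G_u(\theta_v-\theta_u)\|\le\tau(u,v)\qquad\text{for all }u,v\in U.\tag{B.1}$$
*Then $\mathbb E\max_{u,v}\langle\epsilon,x_u-x_v\rangle\le C(1+\gamma_2(U,\tau))$.*

*Proof.* Put $\gamma=1+\gamma_2(U,\tau)$. Fix admissible partitions $\mathcal A_i$ with $\sum_i2^{i/2}\tau_i(u)\le\gamma$ for all $u$, where $\tau_i(u)=\operatorname{diam}\mathcal A_i(u)$. By (B.1), the set $\{x_u\}$ has diameter at most $R=2+\gamma$.

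Let $s_i(u)$ be the $2^i$-th largest singular value of $G_u$, taken to be zero beyond the rank. Grouping the singular values dyadically gives
$$\sum_{i\ge0}2^is_i(u)^2\le2.\tag{B.2}$$

*Step 1: centers.* For nonempty $B\subset U$, choose convex weights on $B$ that minimize the norm of the weighted average of the $\theta_u$. Call that average $\theta_B$. Let $x_B$ be the average of the $x_u$ with the same weights. Since $\theta_B$ is the projection of the origin onto a convex set,
$$\|\theta_{B'}-\theta_B\|^2\le\|\theta_{B'}\|^2-\|\theta_B\|^2\qquad\text{for }B'\subset B.\tag{B.3}$$

*Step 2: partitions.* We build nested partitions $\mathcal B_i$ that refine $\mathcal A_i$, starting from $\mathcal B_0=\{U\}$. Given $B\in\mathcal B_i$, let $u_B$ minimize $s_i$ over $B$. The singular value decomposition gives an orthogonal projection $\Pi_B$ of rank at most $2^i$ with
$$\|(I-\Pi_B)G_{u_B}\|_{\rm op}\le s_i(u)\qquad\text{for every }u\in B.\tag{B.4}$$

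Divide the ball of radius $R$ in the range of $\Pi_B$ into a central ball of radius $2^{-i}R$ and $i$ dyadic shells. By volume comparison, a shell of outer radius $r$ splits into at most $81^{2^i}$ pieces of diameter at most $r/20$. The piece containing a point $y$ thus has diameter at most $\|y\|/10+2^{1-i}R$.

Split $B$ according to the piece containing $\Pi_B(x_u-x_B)$ and the cell $\mathcal A_{i+1}(u)$. This defines $\mathcal B_{i+1}$. Once $2^{2^{i+1}}\ge|U|$, split further into singletons. By induction, $\log|\mathcal B_i|\le C2^i$.

*Step 3: length of a chain.* Fix $u$, write $B_i=\mathcal B_i(u)$, and put
$$d_i=\|x_{B_{i+1}}-x_{B_i}\|,\qquad t_i=\|\theta_{B_{i+1}}-\theta_{B_i}\|,\qquad S=\sum_i2^{i/2}d_i.$$
The sum $S$ has finitely many nonzero terms. By (B.3), $\sum_it_i^2\le1$.

Both $x_{B_{i+1}}$ and $x_{B_{i+2}}$ are averages over $B_{i+1}$, so Step 2 gives
$$\|\Pi_{B_i}(x_{B_{i+2}}-x_{B_{i+1}})\|\le\tfrac1{10}\|x_u-x_{B_i}\|+2^{1-i}R.$$
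Average (B.1), with base point $u_{B_i}$, using the weights of $B_{i+1}$ and then those of $B_{i+2}$. Subtracting and applying (B.4) gives
$$\|(I-\Pi_{B_i})(x_{B_{i+2}}-x_{B_{i+1}})\|\le s_i(u)t_{i+1}+2\tau_i(u).$$
Since $\|x_u-x_{B_i}\|\le\sum_{j\ge i}d_j$, we obtain
$$d_{i+1}\le\tfrac1{10}\sum_{j\ge i}d_j+2^{1-i}R+s_i(u)t_{i+1}+2\tau_i(u).$$
Multiply by $2^{(i+1)/2}$ and sum over $i\ge0$. For the first term, use $\sum_{i\le j}2^{(i+1)/2}\le5\cdot2^{j/2}$. For the third, use Cauchy–Schwarz and (B.2). This yields
$$S-d_0\le S/2+CR+2+2\sqrt2\,\gamma.$$
Since $d_0\le R$, we conclude that $S\le C\gamma$.

*Step 4: chaining.* Across all $u$, at most $\exp(C2^i)$ increments $y=x_{B_{i+1}}-x_{B_i}$ occur at level $i$. For $q\ge C$, Hoeffding's inequality and a union bound show that, with probability at least $1-Ce^{-q^2/4}$, every increment at every level satisfies $|\langle\epsilon,y\rangle|\le q2^{i/2}\|y\|$. On this event, $\max_u|\langle\epsilon,x_u-x_U\rangle|\le Cq\gamma$. Integrating the tail proves the lemma. ∎

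### Upper Bounding Term 1

Define
$$U_\alpha=\{(\lambda,\theta)\in F\times\Theta:\mathcal E(\lambda,\theta)\le\alpha\},\qquad Z_\alpha=\sup_{U_\alpha}|(P_m-P)a_\lambda(\theta)|.$$

**Lemma 8.** *If $\alpha\ge\Gamma$, then $\mathbb EZ_\alpha\le C\sqrt{\alpha\Gamma}$.*

*Proof.* We use Talagrand's inequality in the form of Bartlett et al. (2005, Theorem 2.1). For a class $\mathcal G$ with values in $[0,b]$ and variances at most $v$, with probability at least $1-e^{-x}$,
$$\sup_{\phi\in\mathcal G}(P_m-P)\phi\le4\,\mathbb E\sup_{\phi\in\mathcal G}\frac1m\sum_j\epsilon_j\phi(z_j)+\sqrt{\frac{2vx}m}+\frac{4bx}{3m}.$$

Fix distinct $\lambda,\lambda'\in F$, and put $\mu=5(\alpha/\Gamma)\rho(\lambda,\lambda')\ge5\Gamma$. Take
$$\mathcal G=\{|a_{\lambda'}(\theta)-a_\lambda(\theta)|:(\lambda',\theta)\in U_\alpha\}.$$
By Assumption 2, $\mathcal E(\cdot,\theta)$ is $2$-Lipschitz. Lemma 6 therefore bounds the mean of each member of $\mathcal G$ by
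$$\mathcal E(\lambda',\theta)+\rho(\lambda,\lambda')+\mathcal E(\lambda,\theta)\le2\alpha+3\rho(\lambda,\lambda')\le\mu.$$
We may thus take $b=6$ and $v=6\mu$. By the contraction inequality, the Rademacher average of $\mathcal G$ is at most
$$\mathbb E\Big\|\frac1m\sum_j\epsilon_j\big(g_{\lambda'}(z_j)-g_\lambda(z_j)\big)\Big\|\le\frac2{\sqrt m}.$$

Choose $x=2\log|F|+\sqrt m\le5m\Gamma\le m\mu$. Talagrand's inequality then gives $P_m\phi\le15\mu$ for all $\phi\in\mathcal G$, and hence $P_m\phi^2\le90\mu$. Take a union bound over ordered pairs. With probability at least $1-e^{-\sqrt m}$,
$$P_m\big(a_{\lambda'}(\theta)-a_\lambda(\theta)\big)^2\le450\,\frac\alpha\Gamma\,\rho(\lambda,\lambda')\tag{B.5}$$
for all $\lambda\in F$ and $(\lambda',\theta)\in U_\alpha$. The case $\lambda=\lambda'$ is trivial.

For $u=(\lambda,\theta)$, set $\theta_u=\theta$ and $x_u=m^{-1/2}(a_\lambda(\theta,z_j))_{j\le m}$. Let $G_u$ have rows $m^{-1/2}g_\lambda(z_j)$. Then (B.5) is exactly (B.1), with $\tau=\sqrt{450(\alpha/\Gamma)\rho}$. By Lemma 5, every finite $U\subset U_\alpha$ has $\gamma_2(U,\tau)\le C\sqrt{m\alpha\Gamma}$.

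Apply Lemma 7, and pass from finite subsets to $U_\alpha$ by continuity in $\theta$. Since $|a_\lambda|\le3$, symmetrization gives
$$\mathbb EZ_\alpha\le\frac2{\sqrt m}\Big(3+C+C\sqrt{m\alpha\Gamma}\Big)+6e^{-\sqrt m}\le C\sqrt{\alpha\Gamma}.\qquad\square$$

Now take $\alpha=K(\Gamma+\sqrt{\log(2/\delta)/m})$, with $K$ a large universal constant. Changing one sample changes $Z_\alpha$ by at most $6/m$. Lemma 8 and McDiarmid's inequality give $Z_\alpha\le\alpha/8$ with probability at least $1-\delta/2$.

This bound extends beyond $U_\alpha$. If $E=\mathcal E(\bar\lambda,\theta)>\alpha$, put $\theta'=\theta_{\bar\lambda}^*+(\alpha/E)(\theta-\theta_{\bar\lambda}^*)$. By convexity, $(\bar\lambda,\theta')\in U_\alpha$. Since $a_{\bar\lambda}$ is affine,
$$a_{\bar\lambda}(\theta)=a_{\bar\lambda}(\theta^*_{\bar\lambda})+\frac E\alpha\big(a_{\bar\lambda}(\theta')-a_{\bar\lambda}(\theta^*_{\bar\lambda})\big).$$
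On the same event, whether or not $E>\alpha$, we therefore have
$$|\text{Term 1}|\le\frac\alpha8+\frac14\mathcal E(\bar\lambda,\theta)\le\frac\alpha8+\Gamma+\frac14\mathcal E(\lambda,\theta).$$

### Upper Bounding Term 2

The function $Y=\ell(\lambda,\theta)-a_{\bar\lambda}(\theta)$ satisfies $|Y|\le4$ and
$$P|Y|\le2\Gamma+\mathcal E(\bar\lambda,\theta)\le\mathcal E(\lambda,\theta)+6\Gamma.$$
Its variance is at most $4P|Y|$. By Bernstein's inequality and a union bound over $\mathcal C$, with probability at least $1-\delta/2$,
$$|\text{Term 2}|\le\frac14\big(\mathcal E(\lambda,\theta)+6\Gamma\big)+\frac{C\log(4J/\delta)}m.$$
Adding the two terms proves Theorem 1 when $\log(2/\delta)\le m$. Otherwise the theorem follows from $|\ell|\le1$. ∎

## C Proof of Theorem 3

### Upper Bound

Let $\lambda_0$ minimize $f$ over $F$, so that $f(\lambda_0)\le L^*+2\Gamma_m$. Averaged projected SGD satisfies $\mathbb E\,\mathcal E(\lambda_0,\theta_{\lambda_0})\le3/\sqrt m$ (Nemirovski et al., 2009).

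Apply Corollary 2 with $\log J\le2m\Gamma_m$ and integrate its tail bound. The expected excess risk of Algorithm 1 is at most $C\Gamma_m\le C\sqrt3\,\Gamma_n$.

### Lower Bound

For $0<h\le1$ and an integer $k\ge1$, define
$$b(h,k)=\min\Big\{1,\sqrt{\frac{\log k}{2nh}}\Big\},\qquad\Delta(h,k)=h\,b(h,k).$$

**Lemma 9.** *Suppose $\mathbb E_Q(dP_i/dQ)^2\le1+h\,b(h,k)^2$ for $i=1,\dots,k$. If $\sigma$ is uniform on $\{1,\dots,k\}$, any guess based on $n$ samples from $P_\sigma$ is correct with probability at most $k^{-1/4}$.*

*Proof.* The $n$-sample likelihood ratios have second moment at most $\sqrt k$. Two applications of Cauchy–Schwarz give
$$\frac1k\sum_iP_i^n(\hat\sigma=i)\le k^{-3/4}\sum_iQ^n(\hat\sigma=i)^{1/2}\le k^{-1/4}.\qquad\square$$

First take $\Theta=[-1,1]$ and $\ell=\theta z$, where $z$ is a sign with mean $\pm b(1,2)$. Lemma 9 gives
$$\mathfrak R_n\ge\mathfrak R_n^{reg}\ge c/\sqrt n.\tag{C.1}$$
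We may therefore assume $\Gamma_n\ge K/\sqrt n$ for a large universal $K\ge4$. Put $\alpha=\Gamma_n/4$, and now let $F$ be a maximal $\alpha$-separated subset of $\Lambda$. Definition 1 gives $\gamma_2(F,\sqrt\rho)\ge2\alpha\sqrt n$.

**Step 1: a tree.** A *separated tree* is a rooted tree whose leaves are distinct points of $F$, with the following properties.

- Each internal node $v$ has $k_v\ge2$ children and a label $h_v\in\{1,16^{-1},16^{-2},\dots\}$.
- Labels strictly decrease along each branch.
- Leaves below different children of $v$ are at $\rho$-distance at least $h_v$.

The tree form of the majorizing measure theorem provides a separated tree in which every branch satisfies $\sum_v\sqrt{h_v\log k_v}\ge c\,\gamma_2(F,\sqrt\rho)$ (Talagrand, 2021, Section 3.1; see also Borst et al., 2020).

We claim that some separated tree satisfies
$$\sum_{v\in\text{branch}}\Delta(h_v,k_v)\ge c\alpha\qquad\text{on every branch.}\tag{C.2}$$
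If $\log|F|>n\alpha$, use the tree of depth one with leaf set $F$ and a label in $(\alpha/16,\alpha]$.

Otherwise use the tree from the theorem, and put $y_v=\sqrt{h_v\log k_v/(2n)}\le\sqrt{h_v\alpha}$. Every branch has $\sum y_v\ge c_1\alpha$ for a universal $c_1\le1$. Nodes with $h_v\le(c_1/4)^2\alpha$ contribute at most $c_1\alpha/3$, by a geometric sum. Every other node has $y_v\le4h_v/c_1$, so $\Delta(h_v,k_v)=\min\{h_v,y_v\}\ge c_1y_v/4$. This proves (C.2).

Delete subtrees to round each $k_v$ down to a power of two. Each $\log k_v$ shrinks by a factor of at most two, so (C.2) persists.

**Step 2: the loss.** Identify each node with the set of leaves below it. Let $\mathcal W_h$ be the set of nodes whose parent has label $h$. If $w$ is the $i$-th of $k$ siblings, write $k(w)=k$ and $i(w)=i$.

Let $\chi$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be affine in between. For $w\in\mathcal W_h$, put $\psi_w(\lambda)=\chi(\rho(\lambda,w)/h)$. Let $\pi(\lambda)$ be a leaf nearest to $\lambda$, and let $t(\lambda)$ be its distance from $\lambda$. Every leaf outside $w$ is at distance at least $h$ from $w$, so
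$$\psi_w(\lambda)=\chi(t(\lambda)/h)\,\mathbf 1\{\pi(\lambda)\in w\}.\tag{C.3}$$

For each label $h$ and degree $k$ occurring in the tree, draw an independent uniform secret $\sigma_{h,k}\in\{1,\dots,k\}$. A sample $z=(\eta,\zeta)$ is generated as follows.

- The scale $\eta$ equals each label $h$ with probability $h/32$, and equals $0$ otherwise.
- Given $\eta=h$, the $\zeta_{k,i}$ are independent signs with means $b(h,k)\mathbf 1\{i=\sigma_{h,k}\}$. Given $\eta=0$, they are independent and unbiased.

With $\mathcal W_0=\emptyset$, define
$$\ell(\lambda,\theta,z)=-\sum_{w\in\mathcal W_\eta}\zeta_{k(w),i(w)}\,\psi_w(\lambda).$$
By (C.3), at most one term is nonzero. Thus Assumption 1 holds.

To check Assumption 2, let $s=\rho(\lambda,\lambda')$. Scales $h\le8s$ contribute at most $2\sum_{h\le8s}h/32\le8s/15$. For $h>8s$ there are three cases.

- If $t(\lambda)\le h/8$, both cutoffs equal $1$ and $\rho(\pi(\lambda),\pi(\lambda'))<h$. The two losses agree.
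- If $t(\lambda)\ge h$, both losses vanish.
- At most one label satisfies $h/8<t(\lambda)<h$. There at most two terms differ, each by at most $4s/h$. This scale contributes at most $s/4$.

The total is at most $s$, as required.

**Step 3: the risk.** The population loss is
$$L(\lambda,\theta)=-\frac1{32}\sum_h\sum_{w\in\mathcal W_h}\Delta(h,k(w))\,\psi_w(\lambda)\,\mathbf 1\{i(w)=\sigma_{h,k(w)}\}.$$
Following the secret children from the root and applying (C.2) gives $L^*\le-c\alpha$.

The branch to $\pi(\hat\lambda)$ contains at most one internal node of each type $(h,k)$. It therefore supplies at most one guess of $\sigma_{h,k}$. Condition on the other secrets, and let $Q$ be the sample law with the bias of type $(h,k)$ removed. The likelihood ratios are $1+b(h,k)\zeta_{k,i}\mathbf 1\{\eta=h\}$, so Lemma 9 applies. Together with (C.3), it gives
$$-\mathbb EL(\hat\lambda,\hat\theta)\le\sum_{h,k}\Delta(h,k)k^{-1/4}\le\frac1{\sqrt n}\sum_{s\ge0}4^{-s}\sum_{j\ge1}\sqrt j\,2^{-j/4}\le\frac C{\sqrt n}.$$
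The expected excess risk is at least $c\Gamma_n-C/\sqrt n$. For $K$ large enough, this is at least $c\Gamma_n/2$. ∎

## D Proof of Theorem 4

Both constructions use independent bits $z_1,\dots,z_k$, with $k\ge2$ and means
$$p_i=\frac h2\big(1-b(h,k)\mathbf 1\{i=\sigma\}\big).$$
Let $Q$ give every bit mean $h/2$. The likelihood ratios have second moment at most $1+h\,b(h,k)^2$. By Lemma 9, any guess of a uniform $\sigma$ fails with probability at least $1-2^{-1/4}$.

**Part (a).** Let $\lambda_1,\dots,\lambda_k$ be $h$-separated, and let $\psi_i(\lambda)=(h/2-\rho(\lambda,\lambda_i))_+$. At most one $\psi_i$ is positive at any point. The triangle inequality gives $\sum_i|\psi_i(\lambda)-\psi_i(\lambda')|\le\rho(\lambda,\lambda')$. Hence, on the unit ball of $\mathbb R^k$,
$$\ell(\lambda,\theta,z)=\frac14\sum_iz_i\theta_i^2-\sum_i\psi_i(\lambda)\theta_i$$
defines a regularizer problem.

If $\psi_i(\lambda)>0$, then
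$$L\ge p_i\theta_i^2/4-h|\theta_i|/2\ge p_i/4-h/2,$$
with equality at $\lambda_i$ and the $i$-th basis vector. If all $\psi_i(\lambda)$ vanish, then $L\ge0$. Failing to identify $\sigma$ therefore costs at least $\Delta(h,k)/8$. With (C.1), this gives
$$\mathfrak R_n^{reg}\ge cW_n,\qquad W_n=\frac1{\sqrt n}+\sup_{0<h\le1}\min\Big\{h,\sqrt{\frac{hH(h)}{2n}}\Big\}.\tag{D.1}$$

In the other direction, let $F$ be a maximal $2\alpha$-separated set. Dudley's entropy bound gives $\gamma_2(F,\sqrt\rho)\le C\int_0^\infty\sqrt{H(\max\{u,2\alpha\})/u}\,du$. Thus, for every $\alpha>0$,
$$\Gamma_n\le C\Big(\frac1{\sqrt n}+\alpha+\frac1{\sqrt n}\int_\alpha^\infty\sqrt{\frac{H(u)}u}\,du\Big),\tag{D.2}$$
where $H(u)=0$ for $u>1$.

For $u>W_n$, the definition of $W_n$ gives $\sqrt{uH(u)/(2n)}\le W_n$. Taking $\alpha=W_n$ in (D.2) shows that $\Gamma_n\le CW_n\log(en)$. The upper bound on $\mathfrak R_n^{reg}$ follows from Theorem 3.

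The table follows from (D.1) and (D.2).

- For the norm ball, $H(u)\le d\log(1+1/u)$ and $H(1/4)\ge d\log2$. Take $h=1/4$ and let $\alpha\to0$.
- For $p<1$, the integral stays bounded as $\alpha\to0$.
- For $p>1$, take $h=\alpha=n^{-1/(1+p)}$.

**Part (b).** Put $D=\lceil n^{p/(1+p)}\rceil$, $h=D^{-1/p}/2$ and $M\lambda=(2j^{1/p}\lambda_j)_{j\le D}$. Then $M$ maps $\Lambda$ onto the unit ball of $\mathbb R^D$, and $\|hM\|_{\rm op}\le1$.

A standard sphere packing gives unit vectors $v_1,\dots,v_k$ with pairwise inner products at most $1/2$ and $\log k\ge cD$. On $\Theta=\operatorname{conv}\{v_i\}$, define
$$\ell(\lambda,\theta,z)=\frac12\sum_iz_i\big(\langle v_i,\theta\rangle-\tfrac78\big)_+^2-h\langle M\lambda,\theta\rangle.$$
Since $\|v_i+v_j\|\le\sqrt3<7/4$ for $i\neq j$, at most one summand is nonzero. Hence this is a regularizer problem.

Given $\theta$, let $i$ maximize $\langle v_i,\theta\rangle$, and call the maximum $t$. Because $\theta$ is a convex combination of the $v_j$, we have $\|\theta\|^2\le t\le1$, and so $\|\theta\|\le(1+t)/2$. Therefore
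$$L(\lambda,\theta)\ge\frac{p_i}2\big(t-\tfrac78\big)_+^2-\frac{h(1+t)}2\ge\frac{p_i}{128}-h.$$
The last step holds because the middle expression decreases on $[0,1]$. Equality holds when $\theta=M\lambda=v_i$. Failing to identify $\sigma$ thus costs at least $\Delta(h,k)/256\ge c_p\,n^{-1/(1+p)}$. ∎

## E Extension: Regularity of the Value Function Alone

Take $\Lambda=[0,1]$. Suppose Assumption 2 is replaced by the requirement that $f$ lie in the unit ball of a Matérn-$\nu$ RKHS. We show that the rate $n^{-1/2}$ is then unattainable.

Let $k=\lfloor n^{1/(4\nu)}\rfloor$. Let $\psi_1,\dots,\psi_k$ be disjointly supported copies of a fixed smooth nonnegative bump of height $1$, rescaled to width $1/k$. The RKHS norm is equivalent to the Sobolev norm of order $\nu+1/2$, so each $\psi_i$ has norm $O(k^\nu)$.

Set $\ell=-\sum_i\zeta_i\psi_i(\lambda)$, where the $\zeta_i$ are independent signs with means $b(1,k)\mathbf 1\{i=\sigma\}$. Then $f=-b(1,k)\psi_\sigma$ has RKHS norm $O(n^{-1/4}\sqrt{\log n})$, which is below $1$ for large $n$. By Lemma 9, every learner has worst-case expected excess risk at least
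$$(1-k^{-1/4})\,b(1,k)\ge c_\nu\sqrt{\frac{\log n}{n}}.\qquad\square$$
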